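# Polynomial spline estimation with data-chosen knots: sharp limits for partial functional linear models with Gaussian predictors

Claude

*Autonomous unpublished manuscript*

**Abstract** Spline inference in the partial functional linear model has been justified for nonrandom knots with bounded mesh ratio. We determine how far it extends when the data choose the knots. The predictor is Gaussian with non-integer smoothness $\nu$, and the scalar covariates are linear functionals of it plus independent noise. The splines have degree $k$ and $N\asymp n^r$ knots, $1/(4k+4)<r<1/2$, with gaps $O(1/N)$ and mesh ratio at most $M$. The usual limit laws hold for every choice of knots if and only if $N\log M=o(\sqrt n)$. More precisely, if $\theta=N\log M/\{(k+2+\lceil\nu\rceil)n\}$ is bounded, the standardized estimates of the parameter vector asymptotically fill a ball of radius $\sinh\theta$. If the scalar covariates are independent of the predictor and $\theta\to\theta_0$, cross-validated knot positions give the Wald statistic the limit $(2e^{2\theta_0}-1)\chi_p^2$. We also construct an infinitely smooth Gaussian predictor for which moving one knot drives the estimate to any prescribed value.

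**Keywords** Functional data analysis · Free-knot spline · Post-selection inference · Metric entropy

## 1 Introduction

Many studies relate a scalar response to a curve and to a few ordinary covariates. The partial functional linear model describes this situation, and the coefficients of the ordinary covariates are often the main object of inference. Shin (2009) estimated them after reducing the curve to principal components. Zhou et al. (2016) expanded the slope function in polynomial splines instead. They obtained normal limits for the parameter vector and the error variance, and a chi-square limit for the Wald statistic. Their theory takes nonrandom knots with bounded mesh ratio, whose number grows as $n^r$ with $r<1/2$. As they point out, a user has to choose the knot positions as well as their number.

For a nonrandom basis, the upper restriction on $r$ is known to be unnecessary for the parameter vector in partially linear models (Donald and Newey 1994; Cattaneo et al. 2018). For a selected basis, one may follow Berk et al. (2013) and ask for validity under every selection rule. Fan et al. (2012) showed how spurious correlation with selected variables biases the variance estimator. Zhang (2017) found the exact size of the largest spurious correlation among independent Gaussian variables. Venkataramanan et al. (2014) showed that greedy selection from blocks of such variables attains the Gaussian distortion-rate function.

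These exact results concern finite dictionaries with independent entries, whereas moving knots generates a continuum of strongly dependent regressors. For free-knot splines in ordinary regression, entropy bounds involving the smallest gap are available up to constants (Belitser and Serra 2014). Shen et al. (2020) found the number of pieces at which the minimax risk acquires a full logarithmic factor. Related uses of the local variation of a functional predictor appear in Kneip et al. (2016).

In this paper we find the exact effect of choosing the knots when the predictor is Gaussian with non-integer smoothness $\nu$. A cluster of $k+2+\lceil\nu\rceil$ knots supports a spline that isolates the local variation of the predictor. Moving the cluster produces many nearly independent regressors, from which we select by the greedy method of Venkataramanan et al. (2014). A matching entropy bound shows that no other use of the knots does better. This gives the range of attainable estimates and a necessary and sufficient condition for the limit laws of Zhou et al. (2016). For covariates independent of the curve, it also gives the limit laws under cross-validation. To our knowledge these results are new even for Brownian motion.

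Section 2 defines the estimators, and Sect. 3 states the results. Section 4 gives examples, including a predictor for which even a bounded mesh ratio is no protection. Section 5 concludes. The proofs are in the Appendix.

## 2 Polynomial spline estimation with data-chosen knots

We observe independent copies $(X_i,\mathbf Z_i,Y_i)$, $i\le n$, from
$$Y_i=\langle X_i,\alpha\rangle+\mathbf Z_i^\top\beta+\varepsilon_i, \tag{1}$$
where $\beta\in\mathbb R^p$ and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2[0,1]$, with norm $\|\cdot\|$.

For a knot sequence $T$: $0=t_0<\dots<t_{N+1}=1$, let $S_T$ be the space of splines of degree $k\ge0$ with these simple knots. Its dimension is $K=N+k+1$. The estimators $\hat\beta_T$ and $\hat\alpha_T$ minimize $n^{-1}\sum_i(Y_i-\mathbf Z_i^\top b-\langle X_i,a\rangle)^2$ over $b\in\mathbb R^p$ and $a\in S_T$. The minimum value is $\hat\sigma_T^2$.

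Let $A_T$ be the orthogonal projection of $\mathbb R^n$ onto $\{(\langle X_i,a\rangle)_{i\le n}:a\in S_T\}$, and set
$$\hat\Sigma_T=n^{-1}\mathbf Z^\top(I-A_T)\mathbf Z,\qquad \hat\chi_T^2=n\hat\sigma_T^{-2}(\hat\beta_T-\beta)^\top\hat\Sigma_T(\hat\beta_T-\beta).$$
Theorem 1, Theorem 3 and Corollary 1 of Zhou et al. (2016) assert, respectively,
$$\sqrt n(\hat\beta_T-\beta)\xrightarrow{D}N(0,\sigma^2\Sigma^{-1}), \tag{2}$$
$$\sqrt n(\hat\sigma_T^2-\sigma^2)\xrightarrow{D}N(0,\operatorname{Var}\varepsilon_1^2), \tag{3}$$
$$\hat\chi_T^2\xrightarrow{D}\chi_p^2, \tag{4}$$
with $\sigma^2$ and $\Sigma$ as in (C3) below.

Write $h=\max_j(t_{j+1}-t_j)$. For a constant $C_0$, $N=N_n$ and $M=M_n\ge1$, the admissible knot sequences form the set
$$\mathcal T=\{T:\ h\le C_0/N,\quad h/\min_j(t_{j+1}-t_j)\le M\}.$$
A *selection rule* is a measurable function of the data with values in $\mathcal T$. The *least squares rule* minimizes $\hat\sigma_T^2$. The *cross-validation rule* minimizes the leave-one-out score
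$$CV(T)=n^{-1}\sum_i\hat\varepsilon_i^2/(1-H_{ii})^2,$$
where $\hat\varepsilon_i$ and $H$ are the residuals and hat matrix of the whole fit. We set $CV(T)=\infty$ if some $H_{ii}=1$. Both rules may minimize to within $1/n$, provided that the choice depends on the data only through the criterion function.

## 3 Asymptotic properties

Let $\|a\|_\Gamma^2=E\langle X_1,a\rangle^2$. Functions on $[0,1]$ are extended by zero, $\mathcal F$ is the Fourier transform, and $\|a\|_s^2=\int|\mathcal Fa(\omega)|^2(1+\omega^2)^s\,d\omega$. Euclidean and matrix norms are written $|\cdot|$. With $\nu$ from (C2), put
$$\kappa=k+2+\lceil\nu\rceil,\qquad \theta=\theta_n=\frac{N\log M}{\kappa n}.$$
We use the following conditions.

**(C1)** $N\asymp n^r$ with $1/(4k+4)<r<1$, and $C_0\ge2\kappa$.

**(C2)** $X_1$ is centred Gaussian. For some non-integer $\nu>0$, with $s=\nu+1/2$,
$$\|a\|_\Gamma\le C\|a\|_{-s},\qquad |\langle a,\varphi\rangle|\le C\|a\|_\Gamma\|\varphi\|_s$$
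for all $a\in L^2[0,1]$ and $\varphi\in C_c^\infty(0,1)$.

**(C3)** $Z_{1j}=\langle X_1,g_j\rangle+\eta_{1j}$, where $X_1$, $\eta_1$ and $\varepsilon_1$ are independent. Both $\eta_1$ and $\varepsilon_1$ are centred with finite fourth moments, $\Sigma=E\eta_1\eta_1^\top$ is positive definite, and $\sigma^2=E\varepsilon_1^2>0$.

**(C4)** $\alpha,g_1,\dots,g_p\in C^{k+1}[0,1]$.

*Remark 1* Condition (C2) covers Brownian motion, fractional Brownian motion and Matérn processes of non-integer order (Sect. 4.1). Conditions (C2)–(C4) imply conditions (C2)–(C5) of Zhou et al. (2016), so our lower bounds apply within their model.

Our benchmarks are the oracle estimators
$$\tilde\beta=\beta+(\eta^\top\eta)^{-1}\eta^\top\varepsilon,\qquad \tilde\sigma^2=n^{-1}|\varepsilon-\eta(\tilde\beta-\beta)|^2,$$
where $\eta$ has rows $\eta_i^\top$. They satisfy (2) and (3) by the central limit theorem.

**Theorem 1** *Assume (C1)–(C4), $r<1/2$ and $\theta=O(1)$. The Hausdorff distance between*
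$$\{\sigma^{-1}\Sigma^{1/2}(\hat\beta_T-\tilde\beta):T\in\mathcal T\}\quad\text{and}\quad\{x\in\mathbb R^p:|x|\le\sinh\theta\}$$
*is $o_p(\theta+n^{-1/2})$. Moreover, $\inf_{T\in\mathcal T}\hat\sigma_T^2=e^{-2\theta}\tilde\sigma^2+o_p(\theta+n^{-1/2})$.*

**Corollary 1** *Assume (C1)–(C4) and $r<1/2$. Each of (2), (3) and (4) holds for every selection rule if and only if*
$$N\log M=o(\sqrt n). \tag{5}$$
*If $\sqrt n\,\theta\to c<\infty$, then $\sup_{T\in\mathcal T}\hat\chi_T^2\xrightarrow{D}(\sqrt{\chi_p^2}+c)^2$.*

*Remark 2* The bound on the mesh ratio can therefore be relaxed from a constant to $\exp\{o(n^{1/2-r})\}$, and no further. At the boundary, the critical value $(\sqrt{\chi^2_{p,1-\gamma}}+\sqrt n\,\theta)^2$ gives simultaneous coverage tending to exactly $1-\gamma$.

The next theorem treats the two standard rules.

**Theorem 2** *Assume (C1)–(C4) and $\theta=O(1)$. Let $T$ be chosen by the least squares rule or the cross-validation rule.*

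*(i) If $r<1/2$, then $\hat\sigma_T^2=e^{-2\theta}\tilde\sigma^2+o_p(\theta+n^{-1/2})$.*

*(ii) If all $g_j=0$ and $\theta\to\theta_0$, then $\|\hat\alpha_T-\alpha\|_\Gamma^2\xrightarrow{P}\sigma^2(1-e^{-2\theta_0})$, and*
$$\sqrt n(\hat\beta_T-\beta)\xrightarrow{D}N\big(0,(2-e^{-2\theta_0})\sigma^2\Sigma^{-1}\big),\qquad \hat\chi_T^2\xrightarrow{D}(2e^{2\theta_0}-1)\chi_p^2.$$

*Remark 3* Take $r<1/2$ and all $g_j=0$. Cross-validating the positions then destroys (3) once $N\log M\asymp\sqrt n$. It preserves (2) and (4) until $N\log M\asymp n$.

For nonrandom knots, $\eta^\top A_T\varepsilon=O_p(\sqrt N)$, which is why (2) does not need $r<1/2$. With data-chosen knots that restriction is necessary, however close to one the mesh ratio is kept.

**Theorem 3** *Assume (C1)–(C4), with $r\ge1/2$ and $M>1$ fixed. There are $c>0$ and a selection rule such that, with probability tending to one, the first coordinate of $\Sigma^{1/2}(\hat\beta_T-\tilde\beta)$ exceeds $cN/n$. In particular, (2) fails.*

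## 4 Examples

### 4.1 Predictors satisfying (C2)

A stationary Gaussian process with spectral density $\asymp(1+\omega^2)^{-s}$ has $\|a\|_\Gamma\asymp\|a\|_{-s}$, so both inequalities in (C2) hold. The Ornstein–Uhlenbeck and Matérn processes are of this type.

For fractional Brownian motion with Hurst index $\nu\in(0,1)$,
$$\|a\|_\Gamma^2=c\int|\mathcal Fa(\omega)-\mathcal Fa(0)|^2|\omega|^{-2s}d\omega.$$
Since $a$ is supported in $[0,1]$, both $\mathcal Fa$ and its derivative are $O(\|a\|_{-s})$ on $[-1,1]$. This gives the first inequality. The second follows from $\int\mathcal F\varphi=0$ and the Cauchy–Schwarz inequality. Model 4 of Zhou et al. (2016), with Brownian motion and quadratic splines, thus has $\kappa=5$.

### 4.2 A predictor for which one knot suffices

Zhou et al. (2016) require of the predictor only that $E\|X\|^4<\infty$ and that its covariance eigenvalues be positive. Under those assumptions alone, (5) is no longer sufficient.

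For $j\ge1$, let $x_j$ be the midpoint of $\frac12+(2^{-j-2},2^{-j-1})$. Let $\varphi_j$ be rescaled copies of one smooth bump, supported in these intervals, with $\varphi_j(x_j)=1$. With independent standard normal $\xi_j$ and $\zeta_l$, define
$$X(t)=\sum_{j\ge1}e^{-j^2}\xi_j\varphi_j^{(k+1)}(t)+\sum_{l\ge0}\delta_l\zeta_lt^l,\qquad \delta_l=\exp(-\exp(e^l)). \tag{6}$$
This Gaussian process has $C^\infty$ paths. Its covariance operator is injective because polynomials are dense.

**Theorem 4** *Let $X_1$ be given by (6). Assume (C3), (C4) and $N\asymp n^r$ with $0<r<1$. For every $b\in\mathbb R^p$ there is a data-dependent $T$ with $\hat\beta_T\xrightarrow{P}b$ and $\hat\sigma_T^2\xrightarrow{P}0$. For large $n$, it differs from the equally spaced sequence in one knot and has mesh ratio at most 4.*

## 5 Conclusion and further research

Under (C1)–(C4) with $r<1/2$, condition (5) is the exact limit of spline inference with arbitrarily selected knots. The predictor affects the leading term only through $\lceil\nu\rceil$. Theorem 4 shows that some regularity condition on its covariance is indispensable.

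We have not treated integer $\nu$, non-Gaussian predictors, or Theorem 2(ii) with $g_j\ne0$. Like Zhou et al. (2016), we assume fully observed curves in the theory. The clusters behind Theorems 1 and 2 use the curves at resolution $1/(NM)$, so a coarser observation grid needs a separate analysis.

## Appendix

We use standard B-spline identities (de Boor 2001) and standard inequalities for Gaussian processes and chi-square variables (Boucheron et al. 2013). We do not use Lemma 1 of Zhou et al. (2016). Its part (ii) cannot hold, since the matrix there has growing dimension and trace $O_p(1)$.

Set $m=k+1$, $q=\lceil\nu\rceil$, $d=m+q=\kappa-1$ and $\rho=\nu+1-q\in(0,1)$. Then $2(q-s)=1-2\rho$. Constants $c,C$ may change from line to line, and $n$ is large. In the lemmas we assume (C1)–(C4) and $\theta=O(1)$, so $\log M=o(n)$. The symbol $\Delta_n$ denotes any term that is, uniformly in $T$,
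$$o_p(\theta+n^{-1/2})+O_p(N\log n/n).$$
For $r<1/2$ this is $o_p(\theta+n^{-1/2})$.

Let $Ga=n^{-1/2}(\langle X_i,a\rangle)_{i\le n}$ and $W=(\eta,\varepsilon)$. Given $W$, the law of $G$ is invariant under rotations of $\mathbb R^n$. With probability tending to one $W$ has full rank, and we define
$$U_1=(\eta^\top\eta/n)^{1/2},\qquad U=\begin{pmatrix}U_1&U_1(\tilde\beta-\beta)\\0&\tilde\sigma\end{pmatrix},\qquad Q=n^{-1/2}WU^{-1}.$$
The columns of $Q$ are orthonormal. Put
$$R_T=Q^\top(I-A_T)Q,\qquad \mathcal S=\bigcup_{T\in\mathcal T}\{a\in S_T:\|a\|_\Gamma=1\}.$$

**Lemma 1** *For every integer $u\ge1$, the set $\mathcal S$ contains an $n^{-u}$-net for $\|\cdot\|_\Gamma$ whose log-cardinality is at most*
$$n\theta(1+C/\log n)+Cu(N\log n+\log M).$$

*Proof* **Step 1: coefficients.** Repeat each end knot $d$ times. Let $B_i$, $1-d\le i\le N$, be the B-spline of order $d$ with knots $t_i,\dots,t_{i+d}$ and integral one. Put $L_i=t_{i+d}-t_i$.

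Fix $\chi_0,\dots,\chi_{q-1}\in C_c^\infty(0,1)$ biorthogonal to $1,t,\dots,t^{q-1}$. Given $a\in S_T$ with $\|a\|_\Gamma=1$, write $a=f^{(q)}$ on $(0,1)$, where $f=\sum c_iB_i$ and all $\langle f,\chi_j\rangle=0$. The de Boor–Fix formula states that, at any non-knot $x\in(t_i,t_{i+d})$,
$$c_i=\frac{L_i}{d}\sum_{j<d}(-1)^{d-1-j}\pi_i^{(d-1-j)}(x)f^{(j)}(x),\qquad \pi_i(x)=\frac{\prod_{l=1}^{d-1}(t_{i+l}-x)}{(d-1)!}.$$
The longest knot interval in $[t_i,t_{i+d}]$ has length at least $L_i/d$. Average the formula against a smooth bump on that interval and integrate by parts. This gives $c_i=\langle f,\lambda_i\rangle$, with $\lambda_i\in C_c^\infty(t_i,t_{i+d})$, $|\lambda_i|\le C$ and $|\lambda_i'|\le C/L_i$.

The function $\lambda_i-\sum_{j<q}\langle\lambda_i,t^j\rangle\chi_j$ has $q$ vanishing moments. It therefore equals $\phi_i^{(q)}$ for some $\phi_i\in C_c^\infty(0,1)$, and $c_i=\pm\langle a,\phi_i\rangle$. We have $|\mathcal F\phi_i|\le CL_i$ and $|\omega|^q|\mathcal F\phi_i(\omega)|\le C\min(L_i,1/|\omega|)$. Hence
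$$\|\phi_i\|_s^2\le CL_i^2+C\int|\omega|^{2\rho-1}\min(L_i,1/|\omega|)^2d\omega\le CL_i^{2-2\rho}.$$
By (C2),
$$|c_i|\le CL_i^{1-\rho}. \tag{7}$$

**Step 2: coding the knots.** Call $\{i,\dots,i+d\}$, $0\le i\le N+1-d$, a *string*. It has $\kappa$ elements. An index is *active at level $e$* if it belongs to a string with $L_i\le n^{-e}$. All indices are active at level 0. Every gap is at least $1/\{(N+1)M\}$, so none is active beyond level $1+\log M/\log n$.

At each level $e\ge1$, record the active indices $j$ and their values $\lfloor n^et_j\rfloor$. Given the previous level, there are at most $C^Nn^{(N+2)/\kappa}$ possible records. To see this, take a maximal disjoint family of strings with $L_i\le n^{-e}$, and call their first elements leaders. There are at most $(N+2)/\kappa$ leaders. Each was active at level $e-1$, so it has $n$ possible new values. By maximality, each active knot is within $2n^{-e}$ of a leader whose index differs from its own by at most $2d$. The sets of leaders and active indices, and all the remaining values, thus contribute at most $C^N$ choices.

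Let $w\ge1$ be an integer, and let $e_j$ be the last level at which $j$ is active. Also record $\lfloor n^{e_j+1+w}t_j\rfloor$ for every $j$, and $\lfloor(nM)^wt_j\rfloor$ for the $d$ interior knots nearest each end. The logarithm of the number of complete records is at most
$$n\theta(1+C/\log n)+Cw(N\log n+\log M). \tag{8}$$
If $T$ and $T^*$ have the same record, then $|t_j-t_j^*|\le n^{-w}L_i$ whenever string $i$ contains $j$.

**Step 3: perturbation.** Let $B_i^*$ be the B-splines of such a $T^*$. Suppose first that $0\le i\le N+1-d$. The function $B_i$ is the density of $\sum_lV_lt_{i+l}$, with $V$ uniform on the simplex, and its total variation is at most $2d/L_i$. Consequently
$$|\mathcal F(B_i-B_i^*)(\omega)|\le C\min\{n^{-w}L_i|\omega|,\ 1/(L_i|\omega|)\}.$$
Integrating the square against $|\omega|^{1-2\rho}$ and using (C2) gives
$$\|(B_i-B_i^*)^{(q)}\|_\Gamma\le CL_i^{\rho-1}n^{-w\rho/2}.$$

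For the remaining $i$, the restriction of $B_i^{(q)}$ to $(0,1)$ is a combination of truncated powers of degree $k$ at the knots nearest one end. Its coefficients are constants divided by products of $d$ knot differences. Hence $\|(B_i-B_i^*)^{(q)}\|\le(nM)^{C-w/2}$.

Combining these bounds with (7), the $\|\cdot\|_\Gamma$-distance from $a$ to $S_{T^*}$ is at most $CNn^{-w\rho/2}+C(nM)^{C-w/2}$. This is below $n^{-u-1}$ when $w$ is a large enough constant multiple of $u$. Choose one $T^*$ for each record, and cover the ball of radius 2 in $S_{T^*}$ by $(Cn^{u+1})^K$ balls of radius $n^{-u-1}$. Moving the centres into $\mathcal S$ and using (8) proves the lemma. □

For $a\in\mathcal S$, let $\vartheta(a)$ be the angle between $Ga$ and the column space of $W$. Define
$$\mathcal I(a)=\tfrac12\big(|Ga|^2-1-\log|Ga|^2\big)-\log\sin\vartheta(a).$$
Both terms are nonnegative.

**Lemma 2** *There is a nonrandom $\bar\theta=\theta(1+o(1))+O(N\log n/n)$ such that $\sup_{\mathcal S}\mathcal I\le\bar\theta$ with probability tending to one. On this event, $|Ga|\ge c$ on $\mathcal S$, and $e^{-2\bar\theta}I\preceq R_T\preceq I$ for all $T\in\mathcal T$.*

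*Proof* For fixed $a$,
$$2n\mathcal I(a)=V_0+V-n-n\log(V/n),$$
where $V_0\sim\chi^2_{p+1}$ and $V\sim\chi^2_f$ are independent and $f=n-p-1$. Fix $\lambda\in(0,1)$ and put $g=(f-\lambda n)/2$. Direct integration and Stirling's formula give
$$Ee^{\lambda\{V-n-n\log(V/n)\}/2}=\Big(\frac n{2e}\Big)^{\lambda n/2}(1-\lambda)^{-g}\frac{\Gamma(g)}{\Gamma(f/2)}\to(1-\lambda)^{-1/2}.$$
Thus $Ee^{\lambda n\mathcal I(a)}\le C_\lambda$. A union bound, with $\lambda\uparrow1$ slowly, proves the bound on the net of Lemma 1 with $u=2$.

By Lemma 1, the entropy at scale $n^{-u}$ is at most $Cun$. Dudley's inequality gives
$$E\sup\{\langle X_1,a-a'\rangle^2:a,a'\in\mathcal S,\ \|a-a'\|_\Gamma\le n^{-2}\}\le Cn^{-3}.$$
So $|G(a-a')|=O_p(n^{-3/2})$ uniformly over such pairs. As a function of $Ga$, $\mathcal I$ is Lipschitz near each sublevel set, uniformly in $n$. The bound therefore extends to $\mathcal S$.

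The first term of $\mathcal I$ now keeps $|Ga|$ away from zero. The second gives the matrix inequality, because the smallest eigenvalue of $R_T$ is the minimum of $\sin^2\vartheta(a)$ over $S_T\cap\mathcal S$. □

**Lemma 3** *For each unit vector $z\in\mathbb R^{p+1}$ there is a random $T\in\mathcal T$ with*
$$R_T=I-(1-e^{-2\theta})zz^\top+\Delta_n.$$
*This $T$ is unchanged when $G$ is replaced by $OG$, for any rotation $O$ fixing $v=Qz$.*

*Proof* **Step 1: clusters.** Until Step 4, assume $M\ge n^{C_2}$ for a large constant $C_2$. Let $J=\lfloor N/\kappa\rfloor$ and $\delta=2\kappa/(NM)$. Divide $[0,1]$ into $J+N-\kappa J$ equal cells. In the middle third of each of the first $J$ cells, place a cluster $l\delta,\dots,(l+d)\delta$ with $l$ an integer. Each cell admits at least $cM$ values of $l$. Place one knot at the centre of each remaining cell. Every resulting sequence belongs to $\mathcal T$.

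If $T$ contains cluster $l$, then $S_T$ contains
$$\psi_l(t)=\delta^{-\nu-1}B^{(q)}(t/\delta-l),$$
where $B$ is the B-spline with knots $0,\dots,d$. Testing against a rescaled bump in (C2) gives $\|\psi_l\|_\Gamma\ge c$. The first inequality in (C2), rescaling and periodization give
$$\Big\|\sum c_l\psi_l\Big\|_\Gamma^2\le C\int_{\mathbb R}\Big|\sum c_le^{ilx}\Big|^2|x|^{1-2\rho}|\mathcal FB(x)|^2dx\le C\int_{-\pi}^{\pi}\Big|\sum c_le^{ilx}\Big|^2|x|^{-\rho}dx. \tag{9}$$

**Step 2: a nearly orthogonal dictionary.** Let $P$ be an orthogonal projection of rank $D$ for $\|\cdot\|_\Gamma$. We claim that at most $n^{C_1}D$ indices satisfy $\|P\psi_l\|_\Gamma>n^{-3}$.

By (9), the map $e^{ilx}\mapsto\psi_l$ extends to a bounded real-linear operator on $L^2([-\pi,\pi],|x|^{-\rho}dx)$. Split $e^{ilx}$ into its restrictions to $|x|\le\tau$ and $|x|>\tau$. Their images give $\psi_l=\psi_l^0+\psi_l^1$, with
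$$\|\psi_l^0\|_\Gamma^2\le C\tau^{1-\rho},\qquad \Big\|\sum c_l\psi_l^1\Big\|_\Gamma^2\le C\tau^{-\rho}\sum c_l^2.$$
The second bound implies $\sum_l\|P\psi_l^1\|_\Gamma^2\le C\tau^{-\rho}D$. Taking $\tau=n^{-7/(1-\rho)}$ proves the claim.

Take $C_2=C_1+4$ and $L=\lfloor Mn^{-C_1-2}\rfloor\ge n$. Since $n^{C_1}JL=o(M)$, we can successively choose $L$ indices in each of the $J$ cells so that each new $\psi_l$ has projection of norm at most $n^{-3}$ on the span of all earlier choices. Gram–Schmidt then yields an orthonormal family $(e_l)$, with each $e_l$ within $Cn^{-3}$ of a multiple $\bar\psi_l$ of $\psi_l$.

The vectors $Ge_l$ are independent $N(0,I/n)$. Because $\log(JL)=o(n)$, with probability tending to one all the chosen indices satisfy
$$|Ge_l|\ge\tfrac12,\qquad |G(e_l-\bar\psi_l)|\le Cn^{-3}. \tag{10}$$

**Step 3: greedy selection.** Start from $v_0=v$. In cell $j$, choose the $Ge_l$ whose span makes the smallest angle with $v_{j-1}$. Let $v_j$ be the residual of $v_{j-1}$ after projection on it.

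Given $v_{j-1}$, the $L$ squared sines are independent $\mathrm{Beta}((n-1)/2,1/2)$ variables. Each sine is at most $y\le1$ with probability at least $cn^{-1/2}y^n$. Hence $|v_j|\le(n/L)^{1/n}|v_{j-1}|$, except with probability $e^{-c\sqrt n}$.

Let $T$ contain the selected clusters. By (10), the coefficients of the selected $Ge_l$ are at most 2 in absolute value. Replacing each $e_l$ by $\bar\psi_l$ therefore gives, with probability tending to one,
$$|(I-A_T)v|\le(n/L)^{J/n}+CJn^{-3}=e^{-\theta}+\Delta_n.$$

**Step 4: the other directions.** If $M<n^{C_2}$, take equally spaced knots. The bound $|(I-A_T)v|\le e^{-\theta}+\Delta_n$ is then trivial, since $\theta=O(N\log n/n)$. In either case Lemma 2 gives the reverse inequality, so $z^\top R_Tz=e^{-2\theta}+\Delta_n$.

The stated invariance is clear from the construction. It implies $E(|A_Tw|^2\mid W)\le K/(n-1)$ for every unit $w\perp v$. Also, $|v^\top A_Tw|\le(2\bar\theta)^{1/2}|A_Tw|=\Delta_n$. These bounds give the remaining entries of $R_T$. □

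Partition a $(p+1)\times(p+1)$ matrix $R$ so that $R_{11}$ is $p\times p$. Put $x(R)=R_{11}^{-1}R_{12}$ and $y(R)=R_{22}-R_{21}R_{11}^{-1}R_{12}$.

**Lemma 4** *With probability tending to one, for all $T\in\mathcal T$,*
$$U_1(\hat\beta_T-\tilde\beta)=\tilde\sigma\,x(\tilde R_T),\qquad \hat\sigma_T^2=\tilde\sigma^2y(\tilde R_T),\qquad \hat\Sigma_T=U_1(\tilde R_T)_{11}U_1,$$
*where*
$$\sup_T|\tilde R_T-R_T|=O_p\{N^{-2m}+N^{-m}(\theta+N\log n/n)^{1/2}\}=\Delta_n.$$

*Proof* Let $\tilde W=(\mathbf Z,Y-\mathbf Z\beta)$ and $\tilde R_T=n^{-1}U^{-\top}\tilde W^\top(I-A_T)\tilde WU^{-1}$. The profile loss at $b$ is the quadratic form of $\tilde R_T$ at the vector $(-U_1(b-\tilde\beta),\tilde\sigma)$. Minimizing it gives the identities whenever $(\tilde R_T)_{11}$ is invertible.

Each of $g_1,\dots,g_p,\alpha$ is within $Ch^m$ of $S_T$, with $C$ independent of the mesh ratio (de Boor 2001, Chap. XII). So $(I-A_T)\tilde W=(I-A_T)(W+V_T)$, where $V_T$ contains the inner products of the $X_i$ with the approximation errors. Uniformly in $T$,
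$$n^{-1}|V_T|^2=O_p(N^{-2m}),\qquad n^{-1}|W^\top V_T|=O_p(n^{-1/2}N^{-m}).$$
The second bound uses $\|n^{-1}\sum_iW_{ij}X_i\|=O_p(n^{-1/2})$. Lemma 2 gives $n^{-1}|W^\top A_TV_T|=O_p(\bar\theta^{1/2}N^{-m})$. These three estimates prove the bound, and invertibility follows from Lemma 2. The bound is a $\Delta_n$ term because $N^{-2m}=o(n^{-1/2})$. □

*Proof of Theorem 1* By Lemmas 2 and 4, for every $r$ allowed in (C1),
$$\sigma^{-1}\Sigma^{1/2}(\hat\beta_T-\tilde\beta)=x(R_T)+\Delta_n,\qquad \hat\sigma_T^2=\tilde\sigma^2y(R_T)+\Delta_n. \tag{11}$$
Let $\mathbf e$ be the last coordinate vector, and suppose $e^{-2\bar\theta}I\preceq R\preceq I$. Since $R^{-1}\mathbf e=(-x(R),1)/y(R)$, we have $e^{-2\bar\theta}\le y(R)\le1$. Kantorovich's inequality states that $(w^\top Rw)(w^\top R^{-1}w)\le|w|^4\cosh^2\bar\theta$. At $w=R^{-1/2}\mathbf e$ it gives
$$1+|x(R)|^2=\frac{|R^{-1}\mathbf e|^2}{(\mathbf e^\top R^{-1}\mathbf e)^2}\le\cosh^2\bar\theta.$$
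Thus $|x(R_T)|\le\sinh\theta+\Delta_n$ and $y(R_T)\ge e^{-2\theta}+\Delta_n$.

Conversely, let $R=I-(1-e^{-2\theta})zz^\top$, with $z=(-w,1)/\sqrt{1+|w|^2}$ and $w\in\mathbb R^p$. Then
$$x(R)=\frac{(e^{2\theta}-1)w}{e^{2\theta}+|w|^2}.$$
This map sends $\{|w|\le e^\theta\}$ onto the ball of radius $\sinh\theta$, and its Lipschitz constant is $O(\theta)$. Apply Lemma 3 to a fixed finite $\epsilon$-net of the relevant values of $w$. Every point of the ball is then within $C\epsilon\theta+\Delta_n$ of some $x(R_T)$, and $\epsilon$ is arbitrary. Finally, $z=\mathbf e$ gives $y(R)=e^{-2\theta}$. □

*Proof of Corollary 1* Suppose $\sqrt n\,\theta\to c$. Lemmas 2 and 4 give $\hat\Sigma_T\to\Sigma$ and $\hat\sigma_T^2\to\sigma^2$ in probability, uniformly in $T$. Theorem 1 then gives the limit of $\sup_T\hat\chi_T^2$.

If $c=0$, (11) shows that $\hat\beta_T-\tilde\beta$ and $\hat\sigma_T^2-\tilde\sigma^2$ are uniformly $o_p(n^{-1/2})$. Hence (2)–(4) hold for every rule.

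If (5) fails, pass to a subsequence and decrease $M$ so that $\sqrt n\,\theta=c>0$. This only shrinks $\mathcal T$. Nearly maximizing the first coordinate of $\Sigma^{1/2}\hat\beta_T$ shifts the limit in (2). Nearly minimizing $\hat\sigma_T^2$ shifts the limit in (3) by $-2c\sigma^2$. Nearly maximizing $\hat\chi_T^2$ violates (4). □

*Proof of Theorem 2* Let $T^*$ be given by Lemma 3 with $z=\mathbf e$. Its hat matrix is dominated by $QQ^\top+\Pi$, where $\Pi$ projects onto
$$(I-QQ^\top)G\big(S_{T^*}+\operatorname{span}\{g_1,\dots,g_p\}\big).$$
Given $W$, the law of $\Pi$ is invariant under rotations fixing the columns of $W$, and its rank is at most $K+p$. Beta tail bounds give $\max_i\Pi_{ii}=O_p(N/n)$. The fourth moments in (C3) give $\max_i(QQ^\top)_{ii}=o_p(n^{-1/2})$. Hence $CV(T^*)=\hat\sigma_{T^*}^2+\Delta_n$.

Since $\hat\sigma_T^2\le CV(T)$, both rules satisfy $\hat\sigma_T^2\le\hat\sigma_{T^*}^2+\Delta_n$. By (11),
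$$\hat\sigma_T^2=e^{-2\theta}\tilde\sigma^2+\Delta_n, \tag{12}$$
which proves (i).

For (ii), write $Q=(Q_1,v)$, so that $\mathbf Z=\sqrt nQ_1U_1$. Let $\mathcal G$ be the $\sigma$-field generated by $W$ and $(I-Q_1Q_1^\top)G$. Partialling out $\mathbf Z$ shows that all residuals, hat matrices and slope estimates are $\mathcal G$-measurable. So is the selected $T$. Given $\mathcal G$, the rows of $\sqrt nQ_1^\top G$ are independent copies of $X_1$. The normal equations therefore give the exact conditional law
$$\sqrt nU_1(\hat\beta_T-\tilde\beta)=\sqrt nQ_1^\top G(\alpha-\hat\alpha_T)\sim N(0,\|\hat\alpha_T-\alpha\|_\Gamma^2I_p). \tag{13}$$

The same independence gives $\sup_{a\in S_T\cap\mathcal S}|Q_1^\top Ga|^2=O_p(K/n)$. As $|Ga|\ge c$, it follows that $|A_TQ_1|=o_p(1)$. Lemma 4 and (12) now give, in probability,
$$\hat\beta_T\to\beta,\qquad\hat\Sigma_T\to\Sigma,\qquad|A_Tv|^2\to1-e^{-2\theta_0}.$$

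Let $\alpha_T\in S_T$ be the approximant of $\alpha$ from Lemma 4, and put $f=\hat\alpha_T-\alpha_T$. Then $Gf=\sigma A_Tv+o_p(1)$. If $\theta_0=0$, Lemma 2 gives $\|f\|_\Gamma\le C|Gf|=o_p(1)$.

If $\theta_0>0$, the sine of the angle between $Gf$ and $v$ tends to $e^{-\theta_0}$. The second term of $\mathcal I(f/\|f\|_\Gamma)$ is thus at least $\theta_0-o_p(1)$. By Lemma 2 its first term is $o_p(1)$, so $|Gf|/\|f\|_\Gamma\to1$ in probability.

In both cases $\|\hat\alpha_T-\alpha\|_\Gamma^2\to\sigma^2(1-e^{-2\theta_0})$. Since $\tilde\beta$ is $\mathcal G$-measurable, (13) gives the stated normal limit. Combining it with $\hat\Sigma_T\to\Sigma$ and (12) gives the limit of $\hat\chi_T^2$. □

*Proof of Theorem 3* Choose $\tau\in(0,1/3)$ with $(1+\tau)/(1-\tau)\le M$. Consider the knots $t_j=(j+\tau b_j)/(N+1)$ for $b\in\{0,1\}^N$. By the Varshamov–Gilbert bound, there are $e^{cN}$ such sequences that differ pairwise in at least $N/8$ knots. Equip the span of their spline spaces with $\|\cdot\|_\Gamma$, and let $P_T$ be the orthogonal projection onto $S_T$. We first show that distinct members satisfy
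$$\|P_T-P_{T'}\|_{HS}^2\ge cN. \tag{14}$$

Let $F_j$, $1\le j\le N-d$, be the B-spline with knots $t_j,\dots,t_{j+d+1}$ and maximum one. Put $f_j=N^{\nu-q}F_j^{(q+1)}\in S_T$. The inequality $|\omega|^{-2s}\le N^{-2s}\{1+(N/|\omega|)^{2q+2}\}$ and the bounded overlap of the supports give
$$\Big\|\sum c_jf_j\Big\|_\Gamma^2\le C\sum c_j^2.$$

Suppose $t_j\ne t_j'$. Within distance $\tau/(N+1)$ of $t_j$, every member of $S_{T'}$ is a polynomial. On that interval $f_j$ is a multiple, of order $N^{\nu+1}$, of $\{N(t-t_j)\}_+^k$. Apply (C2) with $\varphi(t)=\chi^{(m)}(N(t-t_j))$, where $\chi\in C_c^\infty(-\tau/2,\tau/2)$ and $\chi(0)=1$. This gives $\|(P_T-P_{T'})f_j\|_\Gamma\ge c$. Summing over $j$ and using the last display proves (14).

Let $v_1$ and $v_2$ be the first and last columns of $Q$. Define independent standard Gaussian vectors $\xi_1,\xi_2$ by $\langle\xi_i,a\rangle_\Gamma=\sqrt n\,v_i^\top Ga$. A union bound gives $\max_T\|P_T\xi_i\|_\Gamma^2=O_p(N)$ over our family. Here $\bar\theta=O(N\log n/n)\to0$, so Lemma 2 gives $|Ga|\to1$ uniformly on $\mathcal S$. Consequently, uniformly over the family,
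$$v_1^\top A_Tv_2=n^{-1}\langle P_T\xi_1,\xi_2\rangle_\Gamma+o_p(N/n).$$

The eigenvalues of $P_T-P_{T'}$ lie in $[-1,1]$. By (14) and the lower tail bound for weighted chi-square sums, $\|(P_T-P_{T'})\xi_1\|_\Gamma^2\ge cN$ except with probability $e^{-cN}$. On a subfamily of size $e^{c'N}$, with $c'$ small, this holds for all pairs with probability tending to one. Conditionally on $\xi_1$, Sudakov's inequality and Gaussian concentration then give
$$\max_T\{-\langle P_T\xi_1,\xi_2\rangle_\Gamma\}\ge cN$$
with probability tending to one.

For $r\ge1/2$, the remainder in Lemma 4 is $o_p(N/n)$. Also $\bar\theta^2=o(N/n)$ and $U_1-\Sigma^{1/2}=O_p(n^{-1/2})$. The first coordinate of $\Sigma^{1/2}(\hat\beta_T-\tilde\beta)$ is therefore $-\tilde\sigma v_1^\top A_Tv_2+o_p(N/n)$. Select the member of the family that maximizes the first coordinate of $\Sigma^{1/2}\hat\beta_T$. □

*Proof of Theorem 4* For $n\le j\le e^{n^2}$, let $T_j$ be the equally spaced sequence with one fixed knot, nearest to $1/2$, moved to $x_j$. Its mesh ratio is at most 4.

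Put $u_x(t)=(x-t)_+^k$ and $L=\lfloor N/4\rfloor$. Let $\ell_1,\dots,\ell_L$ be the Lagrange polynomials for $t_1,\dots,t_L$, and define
$$a_j=u_{x_j}-\sum_{i\le L}\ell_i(x_j)u_{t_i}\in S_{T_j}.$$
We have $\langle\varphi_i^{(m)},u_x\rangle=k!\,\varphi_i(x)$, and $\langle t^l,u_x\rangle=c_lx^{l+m}$ with $0<c_l\le1$. By the interpolation error formula, $\langle t^l,a_j\rangle$ vanishes for $l<L-m$ and is otherwise at most $2^{l+m}$ in absolute value. Moreover,
$$\sqrt n\sum_{l\ge L-m}2^{l+m}\delta_l\le\exp(-e^{n^3}).$$
It follows that, uniformly in $j$, the vector $w_j=\sqrt n\,e^{j^2}Ga_j/k!$ differs by $o_p(1)$ from the vector of the $n$ sample values of $\xi_j$. The latter vectors are independent $N(0,I_n)$ and are independent of $W$.

Let $z=(\beta-b,1)$. On the event $|Wz|^2\le Cn$, each of these Gaussian vectors lies within distance one of $Wz$ with conditional probability at least $e^{-Cn\log n}$. So, with probability tending to one, some $j$ satisfies $|w_j-Wz|\le2$.

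Let $A_0$ be the projection associated with the $N-1$ unmoved knots, and let $\tilde W=(\mathbf Z,Y-\mathbf Z\beta)$. Independence gives $|A_0W|^2=O_p(N)$. Together with spline approximation, this yields
$$(I-A_0)\tilde W=W+o_p(\sqrt n),\qquad (I-A_0)w_j=Wz+o_p(\sqrt n).$$
The range of $A_{T_j}$ is spanned by that of $A_0$ and by $w_j$. With $\Omega=\operatorname{diag}(\Sigma,\sigma^2)$, we obtain
$$n^{-1}\tilde W^\top(I-A_{T_j})\tilde W\xrightarrow{P}\Omega-\frac{\Omega zz^\top\Omega}{z^\top\Omega z}.$$
The kernel of the limit is spanned by $z$, whose last entry is one, so its leading $p\times p$ block is nonsingular. Hence $\hat\beta_{T_j}\to b$ and $\hat\sigma_{T_j}^2\to0$ in probability. The rule that minimizes $|\hat\beta_{T_j}-b|+\hat\sigma_{T_j}^2$ over $j$ has the required properties. □

## References

Belitser E, Serra P (2014) Adaptive priors based on splines with random knots. Bayesian Anal 9:859–882

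Berk R, Brown L, Buja A, Zhang K, Zhao L (2013) Valid post-selection inference. Ann Stat 41:802–837

Boucheron S, Lugosi G, Massart P (2013) Concentration inequalities. Oxford University Press, Oxford

Cattaneo MD, Jansson M, Newey WK (2018) Alternative asymptotics and the partially linear model with many regressors. Econom Theory 34:277–301

de Boor C (2001) A practical guide to splines. Springer, New York

Donald SG, Newey WK (1994) Series estimation of semilinear models. J Multivar Anal 50:30–40

Fan J, Guo S, Hao N (2012) Variance estimation using refitted cross-validation in ultrahigh dimensional regression. J R Stat Soc Ser B 74:37–65

Kneip A, Poß D, Sarda P (2016) Functional linear regression with points of impact. Ann Stat 44:1–30

Shen Y, Han Q, Han F (2020) On a phase transition in general order spline regression. arXiv:2004.10922

Shin H (2009) Partial functional linear regression. J Stat Plan Inference 139:3405–3418

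Venkataramanan R, Sarkar T, Tatikonda S (2014) Lossy compression via sparse linear regression: computationally efficient encoding and decoding. IEEE Trans Inf Theory 60:3265–3278

Zhang K (2017) Spherical cap packing asymptotics and rank-extreme detection. IEEE Trans Inf Theory 63:4572–4584

Zhou J, Chen Z, Peng Q (2016) Polynomial spline estimation for partial functional linear regression models. Comput Stat 31:1107–1129
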